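# The Limits of Core Sets for Covering Points by $k$ Axis-Aligned Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a set $\mathcal S$ of $m$ points in $\mathbb R^n$, we consider the problem of covering $\mathcal S$ by $k$ axis-aligned ellipsoids whose largest volume is as small as possible. For $k=1$, Kumar and Yıldırım obtained a $(1+\epsilon)$-approximation in time linear in $m$, together with a core set whose size does not depend on $m$. For fixed $n$ and $k$, we determine exactly how far these two results extend. Both hold if $k=1$, if $n\le 2$, or if $(n,k)=(3,2)$. In every other case, both fail for every constant approximation factor: a core set may need a constant fraction of the points, and an algebraic computation tree needs $\Omega(m\log m)$ operations. For points with $b$-bit integer coordinates, fixed $\epsilon$, and fixed $2\le k\le n$, we show that the worst-case size of a smallest core set is $\Theta(b^{k-1})$ if $n\ge4$ and $\Theta(b^{k-2})$ if $n\le 3$.

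**Keywords** Axis-aligned ellipsoids · $k$-center problem · Core sets · Lower bounds · Approximation algorithms

## 1 Introduction

An axis-aligned ellipsoid is described by only $2n$ numbers, yet it adapts to a different scale in each coordinate. This makes it a convenient bounding region in collision detection and in machine learning. When an object has several parts, or a data set has several clusters, it is natural to use a few such ellipsoids, each with its own shape.

Kumar and Yıldırım [1] studied the case of a single ellipsoid. For $m$ points in $\mathbb R^n$ and $\epsilon\in(0,1)$, their algorithm approximates the minimum volume within a factor of $1+\epsilon$ in $O(mn^5/\epsilon)$ operations. It also returns a core set of $O(n^4/\epsilon)$ points, and they observe that a suitable set of $2n$ points determines the optimum exactly. They name the $k$-center problem with axis-aligned ellipsoids as a direction for further research.

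In this paper, we determine when linear running time and small core sets carry over to that problem. Let $V_k(\mathcal S)$ be the infimum of the largest volume in a cover of $\mathcal S$ by $k$ axis-aligned ellipsoids. As in [1], we call $\mathcal X\subseteq\mathcal S$ an *$\epsilon$-core set* if
$$V_k(\mathcal S)\le(1+\epsilon)V_k(\mathcal X).$$
For fixed $n$ and $k$, the answer is governed by the condition
$$\lceil n/k\rceil\ge n-1, \tag{1}$$
which holds precisely when $k=1$, $n\le2$, or $(n,k)=(3,2)$.

If (1) holds and $\epsilon\in(0,1]$, then every finite set has an $\epsilon$-core set of size $(2k/\epsilon)^{O(k)}$ (cf. Theorem 4.1). For fixed $\epsilon$, a deterministic algorithm finds a $(1+\epsilon)$-approximate cover in $O(m)$ operations (cf. Theorem 4.2).

If (1) fails, then neither conclusion holds, however large the constant $\epsilon$ is. There are arbitrarily large sets for which every $\epsilon$-core set contains a fixed fraction of the points (cf. Theorem 5.1). Moreover, an algebraic computation tree needs $\Omega(m\log m)$ operations to approximate $V_k$ (cf. Theorem 5.2). This already happens for three ellipsoids in $\mathbb R^3$ and for two in $\mathbb R^4$.

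Our examples use many different scales, and for $2\le k\le n$ we show that they use them optimally. In this range, for $b$-bit integer coordinates and fixed $\epsilon$, the worst-case size of a smallest $\epsilon$-core set is $\Theta(b^{k-1})$ if $n\ge4$ and $\Theta(b^{k-2})$ otherwise (cf. Theorem 6.1).

Core sets of size independent of $m$ are known in fixed dimension for covering by $k$ balls [2] and by $k$ cylinders around lines [3]. Har-Peled [4] showed that small core sets need not exist for two slabs in $\mathbb R^3$, where every cover of the core set is required to expand to a cover of the input. For integer inputs, polylogarithmic bounds for slabs and other neighborhoods of flats appear in [5, 6]. These results measure a shape by its radius or width, and do not settle the question for volume. Our lower bounds apply even though the core set is only asked to preserve the optimal value. For the related problem of covering by two axis-aligned boxes, Bespamyatnikh and Segal [7] give an exact $O(m\log m+m^{n-1})$ algorithm.

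The closest precedents for our classification concern piercing. Danzer and Grünbaum [8] determined when piercing axis-aligned boxes by $k$ points obeys a Helly-type theorem, and Sharir and Welzl [9] studied the corresponding change from linear to superlinear time in the plane. In logarithmic coordinates, our examples amount to piercing homothetic simplices in $\mathbb R^{n-1}$. The exceptional pair $(3,2)$ is therefore a counterpart of the theorem of Katchalski and Nashtir [10] on piercing homothetic triangles by two points. We do not use these results in the proofs.

Section 2 formulates the problem. Section 3 constructs a short list of candidate ellipsoids, on which the algorithms of Sect. 4 are based. The lower bounds are proved in Sect. 5, and integer inputs are treated in Sect. 6. Section 7 closes with open questions.

## 2 Problem Formulation

All ellipsoids and boxes in this paper are axis-aligned. An ellipsoid with center $c$ and semi-axes $r_1,\dots,r_n>0$, and its scaled volume, are given by
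$$\mathcal E=\Big\{x\in\mathbb R^n:\sum_{j=1}^n\frac{(x_j-c_j)^2}{r_j^2}\le1\Big\},\qquad \operatorname{vol}\mathcal E=\prod_{j=1}^n r_j .$$
We write $\alpha\mathcal E$ for its dilation by $\alpha$ about $c$. The volume of a box is the product of its side lengths, which may be zero.

A *$(k,v)$-cover* of a finite set $\mathcal S$ consists of at most $k$ ellipsoids of scaled volume at most $v$ whose union contains $\mathcal S$. Thus
$$V_k(\mathcal S)=\inf\{v>0:\mathcal S\text{ has a }(k,v)\text{-cover}\}.$$
For a nonempty finite set $\mathcal T$, let $w_j(\mathcal T)=\max_{x,y\in\mathcal T}|x_j-y_j|$.

**Lemma 2.1**

(a) *If $\mathcal T\subseteq\mathcal E$, then $w_j(\mathcal T)\le2r_j$ for each $j$. The bounding box of $\mathcal E$ has volume $2^n\operatorname{vol}\mathcal E$.*

(b) *If $k$ boxes of volume at most $\beta$ cover $\mathcal S$, then $V_k(\mathcal S)\le(\sqrt n/2)^n\beta$.*

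(c) *$V_k(\mathcal S)=0$ if and only if $k$ hyperplanes, each orthogonal to a coordinate axis, cover $\mathcal S$.*

*Proof* Part (a) is immediate. A box with positive sides $w_j$ lies in the concentric ellipsoid with semi-axes $\sqrt n\,w_j/2$. This gives (b), with degenerate boxes handled by a limit. Since $\mathcal S$ has finitely many subsets, (a) shows that an ellipsoid of sufficiently small volume can only contain subsets with some zero width. Together with (b), this gives (c). □

We count arithmetic operations and comparisons on real numbers. Unless their dependence is displayed, $n$, $k$, and $\epsilon$ are treated as constants. Constants hidden in exponents depend only on $n$.

## 3 Candidate Ellipsoids

In this section, we show that under (1) some member of any cover can be replaced by an ellipsoid from a short list. We first apply the farthest-point traversal of Gonzalez [11] to each coordinate separately.

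**Algorithm 3.1** Coordinatewise traversal

Step 0. Input: a nonempty finite set $\mathcal S\subset\mathbb R^n$ and $k\ge1$.

Step 1. For $j=1,\dots,n$, do Steps 2–4.

Step 2. Choose any $y^{j,1}\in\mathcal S$.

Step 3. For $i=1,\dots,k$, let $y^{j,i+1}$ maximize $\min_{l\le i}|x_j-y^{j,l}_j|$ over $x\in\mathcal S$. Let $\rho_j$ be the maximum value for $i=k$.

Step 4. $D_j\leftarrow\{|y^{j,i}_j-y^{j,l}_j|:1\le i,l\le k+1\}$.

Step 5. Return $D_1,\dots,D_n$ and the set $\mathcal Y$ of all the points $y^{j,i}$.

The algorithm takes $O(|\mathcal S|)$ operations, and $|\mathcal Y|\le n(k+1)$. Terms of the $j$th sequence may repeat if $\rho_j=0$.

**Lemma 3.1** *If $\emptyset\ne\mathcal T\subseteq\mathcal S$ and $w_j(\mathcal T)\ge\rho_j$, then $d/3\le w_j(\mathcal T)\le3d$ for some $d\in D_j$.*

*Proof* The maxima in Step 3 do not increase with $i$. Hence, in coordinate $j$, any two terms of the $j$th sequence differ by at least $\rho_j$, and every point of $\mathcal S$ is within $\rho_j$ of some term. Applying the latter fact to the two extreme points of $\mathcal T$, we obtain $d\in D_j$ with $|w_j(\mathcal T)-d|\le2\rho_j$.

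If $d\ge\rho_j$, the assertion follows. Otherwise $d=0$, so that $\rho_j\le w_j(\mathcal T)\le2\rho_j$, and we use $\rho_j\in D_j$ instead. □

The next lemma handles points in a known box whose volume is comparable to the target volume.

**Lemma 3.2** *Let $\epsilon\in(0,1]$, $\mathcal B_0=[-1,1]^n$, and $v_0=18^{-n}$. There is a family $\mathcal F_0$ of $(2/\epsilon)^{O(1)}$ ellipsoids of volume at most $(1+\epsilon)v_0$ such that, whenever $\operatorname{vol}\mathcal E\le v_0$, some member of $\mathcal F_0$ contains $\mathcal E\cap\mathcal B_0$.*

*Proof* Let $\theta=\epsilon/(6n)$ and $R=\sqrt{n/\theta}$. We may assume that $\mathcal E\cap\mathcal B_0\neq\emptyset$. Every point of this set satisfies
$$(1-\theta)\sum_j\frac{(x_j-c_j)^2}{r_j^2}+\frac{\theta}{n}\|x\|^2\le1 .$$
The left-hand side is nonnegative, and its minimizer $c'$ satisfies $\|c'\|\le R$. Completing the squares shows that $\mathcal E\cap\mathcal B_0$ lies in the ellipsoid with center $c'$ and semi-axes
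$$\big((1-\theta)/r_j^2+\theta/n\big)^{-1/2}\le\min\{(1+\theta)r_j,\;R\}.$$
If its volume is less than $v_0$, increase the semi-axes, keeping them at most $R$, until the volume equals $v_0$. The volume is now at most $(1+\theta)^nv_0$, and all semi-axes lie in $[r_0,R]$, where $r_0=v_0/R^{n-1}$.

Round the center to a grid of spacing $\theta r_0/\sqrt n$, dilate by $1+\theta$, and round the semi-axes up to multiples of $\theta r_0$. The resulting ellipsoid contains the previous one, and its volume is at most $(1+\theta)^{3n}v_0\le(1+\epsilon)v_0$. The number of possible results is polynomial in $1/\theta$. □

Given $v>0$, we now define a list $\mathcal F$. Choose $y\in\mathcal Y$, an index $\ell$, and positive numbers $h_j$, $j\ne\ell$, in one of two ways:

(i) $h_j=3d_j$ with $d_j\in D_j\setminus\{0\}$ for every $j\ne\ell$;

(ii) $h_j=1+w_j(\mathcal S)$ for every $j\ne\ell$.

In both cases, determine $h_\ell$ by $\prod_j h_j=18^nv$. The list $\mathcal F$ consists of the images of the members of $\mathcal F_0$ under all the resulting maps $x\mapsto y+\operatorname{diag}(h)x$. It has $(2k/\epsilon)^{O(1)}$ members, each of volume at most $(1+\epsilon)v$.

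**Lemma 3.3** *Suppose that (1) holds. Every $(k,v)$-cover of $\mathcal Y$ has a member $\mathcal E$ such that $\mathcal E\cap\mathcal S$ is contained in a member of $\mathcal F$.*

*Proof* For each $j$, some member of the cover contains two of the $k+1$ terms of the $j$th sequence. Hence a single member $\mathcal E$ does so for at least $\lceil n/k\rceil$ values of $j$. Let $\mathcal T=\mathcal E\cap\mathcal S$. Then $\mathcal T$ contains a point $y\in\mathcal Y$. By (1), there is an index $\ell$ such that $w_j(\mathcal T)\ge\rho_j$ for all $j\ne\ell$.

By Lemma 3.2, it suffices to find an admissible vector $h$ with $h_j\ge w_j(\mathcal T)$ for all $j$. If some width of $\mathcal T$ is zero, use (ii) with that coordinate as the exceptional index. Otherwise, use (i) with the numbers $d_j$ given by Lemma 3.1. Then $h_j/9\le w_j(\mathcal T)\le h_j$ for $j\ne\ell$, and Lemma 2.1(a) gives
$$w_\ell(\mathcal T)\le\frac{2^nv}{\prod_{j\ne\ell}w_j(\mathcal T)}\le\frac{2^n9^{n-1}v}{\prod_{j\ne\ell}h_j}\le h_\ell. \qquad\square$$

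## 4 Algorithms

Throughout this section, we assume that (1) holds and that $\epsilon\in(0,1]$. Note that (1) remains valid when $k$ is replaced by a smaller positive integer.

### 4.1 Construction of the Core Set

The first algorithm returns either a cover or a small subset, called a witness, which shows that the target volume is too small.

**Algorithm 4.1** Approximate feasibility test

Step 0. Input: $\mathcal S$, $k\ge0$, $v>0$, $\epsilon$.

Step 1. If $\mathcal S=\emptyset$, return the empty cover. Otherwise, if $k=0$, return any point of $\mathcal S$ as a witness.

Step 2. Compute $\mathcal Y$ and $\mathcal F$ as in Sect. 3.

Step 3. For each $F\in\mathcal F$, run the algorithm on $(\mathcal S\setminus F,\,k-1,\,v,\,\epsilon)$.

Step 4. If the call for some $F$ returns a cover, add $F$ to that cover and return it.

Step 5. Otherwise, return the witness $\mathcal X=\mathcal Y\cup\bigcup_{F}\mathcal X_F$, where $\mathcal X_F$ is the witness returned for $F$.

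**Lemma 4.1** *In $O(|\mathcal S|)$ operations, Algorithm 4.1 returns either a $(k,(1+\epsilon)v)$-cover of $\mathcal S$ or a subset $\mathcal X\subseteq\mathcal S$ that has no $(k,v)$-cover. For $k\geq1$, we have $|\mathcal X|\le(2k/\epsilon)^{O(k)}$.*

*Proof* We use induction on $k$. The case $k=0$ and the validity of Step 4 are clear. Suppose that the set $\mathcal X$ in Step 5 has a $(k,v)$-cover. By Lemma 3.3, one of its members $\mathcal E$ satisfies $\mathcal E\cap\mathcal S\subseteq F$ for some $F\in\mathcal F$. Then $\mathcal E$ misses $\mathcal X_F\subseteq\mathcal S\setminus F$. The other members form a $(k-1,v)$-cover of $\mathcal X_F$, which is a contradiction.

The recursion has depth at most $k$ and branching factor $(2k/\epsilon)^{O(1)}$. Each call takes linear time outside its subcalls and contributes at most $n(k+1)$ points. □

**Theorem 4.1** *If (1) holds and $\epsilon\in(0,1]$, then every finite set $\mathcal S\subset\mathbb R^n$ has an $\epsilon$-core set of size $(2k/\epsilon)^{O(k)}$.*

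*Proof* If $V_k(\mathcal S)=0$, any subset will do. Otherwise, run Algorithm 4.1 with $v=V_k(\mathcal S)/(1+\epsilon)$ and accuracy $\epsilon/2$. It cannot return a cover, so it returns a set $\mathcal X$ with $V_k(\mathcal X)\ge v$. □

### 4.2 Approximation in Linear Time

To optimize with a bounded number of tests, we first need to know $V_k(\mathcal S)$ within a constant factor. We obtain such an estimate by adapting Clarkson's method of adding violated constraints [12], with a deterministic sample in the spirit of [13].

Let $N\ge1$ be an integer bounding the core set size in Theorem 4.1 for $\epsilon=1$. Set
$$g=8nkN(N+1),\qquad m_0=4(N+1)(g^n+2nkN).$$

**Algorithm 4.2** Approximate covering algorithm

Step 0. Input: a set $\mathcal S$ of $m$ points, $k$, $\epsilon$.

Step 1. If $V_k(\mathcal S)=0$, return $k$ hyperplanes as in Lemma 2.1(c).

Step 2. If $m\le m_0$, enumerate the partitions of $\mathcal S$ to find the least $\beta$ such that $k$ boxes of volume at most $\beta$ cover $\mathcal S$. Go to Step 6.

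Step 3. For each $j$, split $\mathcal S$ into $g$ groups of size at most $\lceil m/g\rceil$ that are consecutive in coordinate $j$, breaking ties by index. Let $\mathcal G$ contain one representative of each nonempty intersection of $n$ groups, one for each coordinate.

Step 4. $\beta\leftarrow0$. Perform Step 5 a total of $N+1$ times.

Step 5. Run the algorithm on $\mathcal G$. Form the bounding boxes of the returned ellipsoids, or of the points of $\mathcal G$ on each returned hyperplane. Replace $\beta$ by the maximum of $\beta$ and the volumes of these boxes. Add to $\mathcal G$ all points of $\mathcal S$ outside the boxes.

Step 6. For $i=0,1,\dots$, run Algorithm 4.1 on $\mathcal S$ with $v=2^{-n-1}\beta(1+\epsilon/3)^i$ and accuracy $\epsilon/3$. Return the first cover found.

**Theorem 4.2** *Fix $n$ and $k$ satisfying (1), and fix $\epsilon\in(0,1]$. In $O(m)$ operations, Algorithm 4.2 either certifies that $V_k(\mathcal S)=0$ or returns a $(k,(1+\epsilon)V_k(\mathcal S))$-cover of $\mathcal S$.*

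*Proof* We first bound the size of $\mathcal G$. Suppose that a point $x$ is added in Step 5. Its representative lies in one of the boxes, while $x$ does not. Hence, for some $j$, the $j$th interval of that box contains some but not all of the $j$th coordinates of the group of $x$. An interval splits at most two groups, so at most $2nk\lceil m/g\rceil$ points are added in one round. In each recursive call,
$$|\mathcal G|\le g^n+2nkN\lceil m/g\rceil\le\frac{m}{2(N+1)} . \tag{2}$$

We prove correctness by induction on $m$. We claim that, on entering Step 6,
$$\tfrac12(2/\sqrt n)^n\,V_k(\mathcal S)\le\beta\le2^{n+1}V_k(\mathcal S). \tag{3}$$
For $m\le m_0$, this follows from Lemma 2.1. For $m>m_0$, the induction hypothesis shows that every box in Step 5 has volume at most $2^{n+1}V_k(\mathcal G)$, which gives the upper bound.

For the lower bound, fix $\mathcal X\subseteq\mathcal S$ with $|\mathcal X|\le N$ and $V_k(\mathcal X)\ge V_k(\mathcal S)/2$. Each round whose boxes fail to cover $\mathcal X$ adds a new point of $\mathcal X$ to $\mathcal G$. Thus the boxes cover $\mathcal X$ in at least one round, and Lemma 2.1(b) completes the proof of (3).

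By (3), the first value of $v$ in Step 6 is at most $V_k(\mathcal S)$ and is within a constant factor of it. A test can return a witness only if $v\le V_k(\mathcal S)$. Hence Step 6 performs $O(1)$ tests and returns ellipsoids of volume at most $(1+\epsilon/3)^2V_k(\mathcal S)\le(1+\epsilon)V_k(\mathcal S)$.

Step 1 takes linear time: choose an uncovered point, branch on the $n$ coordinate hyperplanes through it, and continue to depth $k$. Step 3 takes linear time by repeated selection [14]. By (2), the running time satisfies
$$T(m)\le(N+1)\,T\Big(\frac{m}{2(N+1)}\Big)+O(m),$$
so $T(m)=O(m)$. □

## 5 Lower Bounds

We now assume that (1) fails. Equivalently, either $n=3$ and $k\ge3$, or $n\ge4$ and $k\ge2$.

### 5.1 Reduction to a Discrete Problem

We place points on an exponential grid, a device also used in [15] for a different covering problem with axis-aligned ellipsoids. Fix an integer $\lambda>k+1$. For $a\in\mathbb R^n$ and a finite set $A\subset\mathbb R^n$, define
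$$\mathcal P(a)=\{\,i\,(\lambda^{a_1},\dots,\lambda^{a_n}):i=1,\dots,k+1\},\qquad \mathcal S(A)=\bigcup_{a\in A}\mathcal P(a).$$
The sets $\mathcal P(a)$, $a\in\mathbb Z^n$, are pairwise disjoint.

A vector $t$ *dominates* $a$ if $t\ge a$ componentwise. For $A\subset\mathbb Z^n$ and $H\in\mathbb Z$, a *solution* of $(A,H)$ consists of $k$ integer vectors, each with coordinate sum at most $H$, such that every member of $A$ is dominated by one of them. If there is no solution, we call $(A,H)$ an *obstruction*. A member $a$ of an obstruction is *critical* if $(A\setminus\{a\},H)$ has a solution.

**Lemma 5.1** *Let $\kappa=((k+1)\sqrt n)^n$.*

(a) *If $(A,H)$ is an obstruction, then $V_k(\mathcal S(A))\ge2^{-n}\lambda^{H+1}$.*

(b) *If every member of $A\subset\mathbb R^n$ is dominated by one of $k$ real vectors with coordinate sums at most $H'$, then $V_k(\mathcal S(A))\le2^{-n}\kappa\lambda^{H'}$.*

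*Proof* Consider $k$ ellipsoids covering $\mathcal S(A)$. Assign each $a\in A$ to an ellipsoid that contains two points of $\mathcal P(a)$. The semi-axes of this ellipsoid satisfy $2r_j\ge\lambda^{a_j}$ for all $j$. For each ellipsoid used, take the componentwise maximum of the vectors assigned to it. Since there is no solution, one of these maxima has coordinate sum at least $H+1$. This proves (a).

If $t\ge a$, then $\mathcal P(a)\subseteq\prod_j[0,(k+1)\lambda^{t_j}]$. Part (b) follows from Lemma 2.1(b). □

### 5.2 Obstructions with Many Critical Vectors

The construction leaves each of the $k$ vectors of a solution $L$ spare units to distribute among its coordinates. It then imposes $k$ requirements which together consume $kL+1$ units.

Let $\pi^1,\dots,\pi^k\in\mathbb Z^n$ be the rows of a matrix with two properties:

- Every row has sum $-2$.
- For every row, there is a column in which that row is strictly smaller than all the other rows.

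For an integer $L\ge1$, put
$$z^i=(L+2)\pi^i,\qquad H=-2(L+2)+L.$$

A *link* is a set of matrix positions $\Lambda=\{(i,j_i):i\in I\}$, with $|I|\ge2$, such that
$$\pi^i_{j_i}<\pi^{i'}_{j_i}\quad\text{for all distinct } i,i'\in I. \tag{4}$$
The columns $j_i$ are then distinct. For $u\in\mathbb R^I$, define $a^\Lambda(u)\in\mathbb R^n$ by
$$a^\Lambda_j(u)=\begin{cases}z^i_{j_i}+u_i+1,&\text{if } j=j_i\text{ for some }i\in I,\\ \min_{i\in I}z^i_j,&\text{otherwise.}\end{cases}$$

**Lemma 5.2** *Let $s\in[0,L+1]^n$ and $u\in[-1,L+1]^I$. Then $z^i+s$ dominates $a^\Lambda(u)$ if and only if $i\in I$ and $s_{j_i}\ge u_i+1$.*

*Proof* Let $i\in I$. For $i'\in I\setminus\{i\}$ and $j=j_{i'}$, condition (4) gives $a^\Lambda_j(u)\le z^{i'}_j+L+2\le z^i_j$. In the columns not used by $\Lambda$, we have $a^\Lambda_j(u)\le z^i_j$ by definition. Thus only column $j_i$ imposes a condition, and it is the stated one.

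Let $i\notin I$, and choose a column $j$ in which row $i$ is strictly smallest. Then
$$a^\Lambda_j(u)\ge\min_{i'\in I}z^{i'}_j\ge z^i_j+L+2>z^i_j+s_j. \qquad\square$$

Now let $\Lambda_0,\dots,\Lambda_{k-1}$ be pairwise disjoint links. Let $A$ consist of

- the vectors $z^1,\dots,z^k$;
- the vectors $a^{\Lambda_0}(u)$, for all nonnegative integer vectors $u$ with sum $L$;
- the vectors $a^{\Lambda_l}(u)$, for $1\le l<k$ and all nonnegative integer vectors $u$ with sum $L-1$.

**Lemma 5.3** *The pair $(A,H)$ is an obstruction. A vector $a^{\Lambda_0}(u)$ from the second group is critical if there is a nonnegative integer $k\times n$ matrix whose entries on $\Lambda_0$ are given by $u$ and whose entries sum to $L$ in each row and on each link. In that case, if $s^1,\dots,s^k$ are its rows, the vectors $z^i+s^i$ dominate all other members of $A$.*

*Proof* A vector that dominates two of the $z^i$ has sum at least $-2(L+2)+(L+2)>H$. After renumbering, any solution therefore has the form $z^i+s^i$, $i=1,\dots,k$. Here the $s^i$ are the rows of a nonnegative integer matrix with row sums at most $L$.

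Suppose that its entries on $\Lambda_0$ sum to at most $L$. Increase them to an integer vector $u$ with sum $L$. By Lemma 5.2, $a^{\Lambda_0}(u)$ is not dominated, a contradiction. Hence the entries on $\Lambda_0$ sum to at least $L+1$. In the same way, the entries on each other link sum to at least $L$. Since the links are disjoint, the total is at least $kL+1$, which contradicts the bound on the row sums.

For the second assertion, consider a member $a^{\Lambda_l}(u')$ of $A$ with $(l,u')\ne(0,u)$. Some entry of $u'$ is strictly smaller than the corresponding entry of the given matrix on $\Lambda_l$. By Lemma 5.2, this member is dominated. The vectors $z^i$ are dominated as well. □

In the following two examples, every vector in the second group is critical.

**Example 5.1** Let $n=k=3$, and take
$$\begin{pmatrix}\pi^1\\ \pi^2\\ \pi^3\end{pmatrix}=\begin{pmatrix}-2&1&-1\\-1&-2&1\\1&-1&-2\end{pmatrix},\qquad
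\begin{aligned}\Lambda_0&=\{(1,1),(3,2)\},\\ \Lambda_1&=\{(2,2),(1,3)\},\\ \Lambda_2&=\{(3,3),(2,1)\}.\end{aligned}$$
Row $i$ is strictly smallest in column $i$, and the three sets are disjoint links. Given $u_1+u_3=L$, put $u_1$ in the three diagonal positions, $u_3$ in positions $(1,3)$, $(2,1)$, and $(3,2)$, and zero elsewhere. Every row and every link has sum $L$. Thus there are at least $L+1$ critical vectors, and $|A|=O(L)$.

**Example 5.2** Let $n\ge4$ and $2\le k\le n$. Let $\varphi$ be the cyclic shift of $\{1,\dots,n-1\}$. Since $n\ge4$, the indices $i,\varphi(i),\varphi^2(i)$ are distinct. With $e^j$ denoting the $j$th unit vector, take
$$\pi^i=-2e^i+e^{\varphi(i)}-e^{\varphi^2(i)}\quad(i<k),\qquad \pi^k=-2e^n,$$
$$\Lambda_0=\{(i,i):i<k\}\cup\{(k,n)\},\qquad \Lambda_i=\{(i,\varphi^2(i)),\,(k,\varphi(i))\}\quad(1\le i<k).$$
Each position of $\Lambda_0$ holds the unique minimum of its column. For $\Lambda_i$, condition (4) reads $-1<0$ and $0<1$. The links are pairwise disjoint.

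Given $u$ with sum $L$, set
$$s^i_i=u_i,\qquad s^i_{\varphi^2(i)}=L-u_i,\qquad s^k_{\varphi(i)}=u_i\quad(i<k),\qquad s^k_n=u_k,$$
and let all other entries be zero. Every row and every link has sum $L$. Thus there are at least $\binom{L+k-1}{k-1}$ critical vectors, and $|A|=O(L^{k-1})$.

The next lemma extends these examples to larger values of $k$.

**Lemma 5.4** *Let $(A,H)$ be an obstruction for $k$ vectors, with $H$ and all entries $O(L)$ in absolute value. Adding one vector with entries $O(L)$ gives an obstruction for $k+1$ vectors in which all previously critical vectors remain critical.*

*Proof* Add $z=(B,H-B,0,\dots,0)$, where $B=1+\max_{a\in A}\big(H-\sum_{j\ge2}a_j\big)$. A vector with sum at most $H$ that dominates $z$ cannot dominate any member of $A$. Hence the new pair has no solution with $k+1$ vectors. On the other hand, any solution of $(A\setminus\{a\},H)$ can be extended by $z$ itself. □

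### 5.3 Core Set Size and Running Time

We can now prove both lower bounds. Let $\gamma=1$ if $n=3$, and $\gamma=\min\{n,k\}-1$ if $n\ge4$.

**Theorem 5.1** *Suppose that (1) fails. There is $c=c(n,k)>0$ such that, for every $\epsilon>0$, there are arbitrarily large sets $\mathcal S\subset\mathbb R^n$ all of whose $\epsilon$-core sets have at least $c|\mathcal S|$ points. For fixed $\epsilon$ and all large $b$, one can take $\mathcal S\subseteq\{0,\dots,2^b\}^n$ with $|\mathcal S|=\Theta(b^\gamma)$.*

*Proof* Start from Example 5.1 if $n=3$, and from Example 5.2 with $\min\{n,k\}$ rows otherwise. By Lemma 5.4, we obtain an obstruction $(A,H)$ for $k$ vectors with $O(L^\gamma)$ members, of which $\Omega(L^\gamma)$ are critical. These constants depend only on $n$ and $k$. After translating $A$ and adjusting $H$, we may assume that all entries are nonnegative and $O(L)$.

Choose an integer $\lambda>(1+\epsilon)\kappa$, and let $\mathcal S=\mathcal S(A)$. If $\mathcal X\subseteq\mathcal S$ misses $\mathcal P(a)$ for a critical vector $a$, then Lemma 5.1 gives
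$$(1+\epsilon)V_k(\mathcal X)\le(1+\epsilon)2^{-n}\kappa\lambda^H<2^{-n}\lambda^{H+1}\le V_k(\mathcal S).$$
Therefore every $\epsilon$-core set meets each of these disjoint sets $\mathcal P(a)$, while $|\mathcal S|=(k+1)|A|$. Finally, all coordinates are positive integers bounded by $\lambda^{O(L)}$, so we can take $L=\Theta(b)$. □

For the running time, we use Ben-Or's theorem [16]. It states that an algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $K$ connected components has depth $\Omega(\log K)-O(d)$.

**Theorem 5.2** *Fix $n$ and $k$ for which (1) fails, and fix any $\epsilon>0$. An algebraic computation tree that returns a number in $[V_k(\mathcal S),(1+\epsilon)V_k(\mathcal S)]$ for every list $\mathcal S$ of $m$ points has depth $\Omega(m\log m)$.*

*Proof* Start from Example 5.1 if $n=3$, and from Example 5.2 with two rows otherwise. Apply Lemma 5.4 to obtain an obstruction $(A,H)$ for $k$ vectors with $|A|=\Theta(L)$. The link $\Lambda_0$ has two positions. Write $a(y)=a^{\Lambda_0}(y,L-y)$ for real $y$, and let $A'=A\setminus\{a(0),\dots,a(L)\}$. Choose an integer $\lambda>((1+\epsilon)\kappa)^2$.

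Given a positive vector $\xi\in\mathbb R^{L+1}$, write $\xi_i=\lambda^{y_i}$ and form the input
$$\mathcal S_\xi=\mathcal S\big(A'\cup\{a(y_0),\dots,a(y_L)\}\big).$$
Each coordinate of each point is a constant, or a constant multiple of some $\xi_i$ or $1/\xi_i$. Hence $\mathcal S_\xi$ can be computed from $\xi$ in $O(L)$ operations. We take $L=\Theta(m)$ and repeat a point as needed to obtain a list of length $m$. Let $W$ be the set of positive vectors $\xi$ for which the returned number is at least $2^{-n}\lambda^{H+1}$.

If $y$ is a permutation of $(0,\dots,L)$, then $\mathcal S_\xi=\mathcal S(A)$. In this case $\xi\in W$ by Lemma 5.1(a).

Suppose instead that $y$ is at $\ell_\infty$-distance exactly $1/2$ from such a permutation. Then all $y_i$ lie in $[-1/2,L+1/2]$, and some $u\in\{0,\dots,L\}$ satisfies $|y_i-u|\ge1/2$ for all $i$. Take the solution of $(A\setminus\{a(u)\},H)$ given by Lemmas 5.3 and 5.4. Increase its two entries on $\Lambda_0$ by $1/2$ each. For every $i$, either
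$$u+\tfrac12\ge y_i+1\qquad\text{or}\qquad L-u+\tfrac12\ge L-y_i+1 .$$
By Lemma 5.2, the modified vectors dominate every $a(y_i)$, and they still dominate the members of $A'$. The two modified entries belong to different vectors, so all sums are at most $H+1/2$. By Lemma 5.1(b), the returned number is at most
$$(1+\epsilon)2^{-n}\kappa\lambda^{H+1/2}<2^{-n}\lambda^{H+1}.$$
Thus $\xi\notin W$.

We have found $(L+1)!$ disjoint open boxes, each of which contains a point of $W$ and has no point of $W$ on its boundary. Hence $W$ has at least $(L+1)!$ components, and Ben-Or's theorem gives the result. □

**Remark 5.1** Theorems 5.1 and 5.2 allow an arbitrary constant factor. They therefore also apply when the objective is the total volume, and when the ellipsoids are replaced by boxes. Each of these changes affects the optimal value by a factor depending only on $n$ and $k$.

## 6 Core Set Size for Integer Inputs

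In this section, we show that the dependence on $b$ in Theorem 5.1 is best possible when $k\le n$. As in [5, 6], we group points by the scale of their distance from previously chosen points. To obtain the right exponent, we record only one unbounded parameter per ellipsoid, namely a sum of logarithmic distances, and none for the last ellipsoid.

**Lemma 6.1** *Fix $n$, $k$, and $\theta\in(0,1]$. For $b\ge1$, every nonempty $\mathcal S\subseteq\{0,\dots,2^b\}^n$ has a subset $\mathcal X$ of size $O(b^{k-1})$ with the following property. If $\mathcal E_1,\dots,\mathcal E_k$ cover $\mathcal X$, then $(1+\theta)\mathcal E_1,\dots,(1+\theta)\mathcal E_k$ cover $\mathcal S$.*

*Proof* Let $\eta=\theta/\sqrt n$ and $\delta=\eta^2/8$. For an ellipsoid $\mathcal E$ with semi-axes $r_j$, the triangle inequality gives
$$x\in\mathcal E,\quad p\notin(1+\theta)\mathcal E\quad\Longrightarrow\quad|x_j-p_j|>\eta r_j\ \text{ for some }j. \tag{5}$$

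For nonempty $\mathcal T\subseteq\mathcal S$, divide its bounding box into $O(1)$ cells with sides at most $\eta w_j(\mathcal T)/2$. Let $\mathcal Z(\mathcal T)$ contain one point of $\mathcal T$ from each nonempty cell, together with a minimizer and a maximizer of each coordinate. If $\mathcal Z(\mathcal T)\subseteq\mathcal E$, then $r_j\ge w_j(\mathcal T)/2$ for all $j$. By (5),
$$\mathcal Z(\mathcal T)\subseteq\mathcal E\quad\Longrightarrow\quad\mathcal T\subseteq(1+\theta)\mathcal E. \tag{6}$$

Choose an integer $K$ with $(1+\delta)^{K-1}\ge2/\delta$. For $q\in\mathcal S$ and $J\subseteq\{1,\dots,n\}$, consider the points $x\in\mathcal S$ with $x_j\ne q_j$ for all $j\in J$. Put $\nu_j(x)=\lfloor\log_{1+\delta}|x_j-q_j|\rfloor$. Two such points belong to the same *$(q,J)$-class* if they agree in

- the sign of $x_j-q_j$, for each $j\in J$;
- the residue of $\nu_j(x)$ modulo $K$, for each $j\in J$;
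- the sum $\sum_{j\in J}\nu_j(x)$.

For each $q$, there are $O(b)$ classes.

*Construction.* We build a tree whose nodes are pairs $(\mathcal T,Q)$, where $\mathcal T\subseteq\mathcal S$ is nonempty and $Q$ is a list of at most $k-1$ points. The root is $(\mathcal S,\emptyset)$. A node of depth less than $(k-1)(n+1)$ has children of two types, with empty sets discarded.

1. If $|Q|<k-1$, choose $q\in\mathcal Z(\mathcal T)$, a set $J$, and a $(q,J)$-class. Intersect $\mathcal T$ with the class and append $q$ to $Q$.
2. Choose $q\in Q$, $x\in\mathcal Z(\mathcal T)$, and an index $j$. Intersect $\mathcal T$ with $\{y:|y_j-q_j|\le(\eta/4)|x_j-q_j|\}$.

Each node has $O(b)$ children of type 1 and $O(1)$ children of type 2. A path from the root contains at most $k-1$ steps of type 1. Thus the union $\mathcal X$ of the sets $\mathcal Z(\mathcal T)$ over all nodes has size $O(b^{k-1})$.

*Verification.* Suppose that $\mathcal E_1,\dots,\mathcal E_k$ cover $\mathcal X$, but that $p\in\mathcal S$ lies in none of their dilations by $1+\theta$. We descend the tree while keeping $p\in\mathcal T$. Along the way, we assign anchor points to some of the ellipsoids; these points form the list $Q$.

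At any node containing $p$, (6) gives a point $x\in\mathcal Z(\mathcal T)\setminus\mathcal E_k$. Then $x\in\mathcal E_i$ for some $i<k$. Let $r_j$ denote the semi-axes of $\mathcal E_i$.

If $\mathcal E_i$ has no anchor, assign it the anchor $q=x$ and the set $J=\{j:|p_j-q_j|>\delta r_j\}$. Take the step of type 1 to the $(q,J)$-class of $p$.

Otherwise, let $q$ and $J$ be the anchor and the set already assigned to $\mathcal E_i$. Then $x$ and $p$ are in the same $(q,J)$-class. For $j\in J$,
$$|x_j-q_j|\le2r_j<(2/\delta)|p_j-q_j|,$$
so $\nu_j(x)<\nu_j(p)+K$. Equality of the residues gives $\nu_j(x)\le\nu_j(p)$. Equality of the sums then gives $\nu_j(x)=\nu_j(p)$ for all $j\in J$. Since the signs also agree,
$$|x_j-p_j|\le\delta|x_j-q_j|\le2\delta r_j\le\eta r_j\qquad(j\in J).$$

By (5), some $j\notin J$ satisfies $|x_j-p_j|>\eta r_j$. Take the step of type 2 given by $q$, $x$, and $j$. It retains $p$, because
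$$(\eta/4)|x_j-q_j|\ge(\eta/4)(\eta-\delta)r_j\ge\delta r_j\ge|p_j-q_j|.$$
Every retained point $y$ satisfies $|y_j-p_j|\le(\eta/2+\delta)r_j\le\eta r_j$. Hence the pair $(i,j)$ cannot occur again.

At every node of the descent, this argument produces a previously unused index $i<k$ or a previously unused pair $(i,j)$. There are only $(k-1)(n+1)$ of these in total, so we reach a contradiction at depth $(k-1)(n+1)$. □

**Theorem 6.1** *Fix $2\le k\le n$ and $\epsilon>0$. Over all $\mathcal S\subseteq\{0,\dots,2^b\}^n$, the maximum size of a smallest $\epsilon$-core set is, as $b\to\infty$,*
$$\Theta(b^{k-1})\quad\text{if } n\ge4,\qquad\qquad\Theta(b^{k-2})\quad\text{if }n\le3.$$

*Proof* For the upper bounds, we may assume that $\epsilon\le1$. If $n\ge4$, apply Lemma 6.1 with $(1+\theta)^n=1+\epsilon$. The matching lower bound is Theorem 5.1. If $n\le3$ and $k=2$, the assertion follows from Theorem 4.1.

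It remains to consider $n=k=3$, where Theorem 5.1 gives $\Omega(b)$. For the upper bound, construct the list $\mathcal F$ of Sect. 3 with $D_2$ replaced by $\{1,2,4,\dots,2^b\}$. This list has $O(b)$ members.

In any $(3,v)$-cover of $\mathcal Y$, some ellipsoid $\mathcal E$ contains two terms of the first sequence. Let $\mathcal T=\mathcal E\cap\mathcal S$. Lemma 3.1 applies to $w_1(\mathcal T)$, while $w_2(\mathcal T)$ is zero or within a factor of two of a member of the new set $D_2$. The proof of Lemma 3.3 therefore goes through with $\ell=3$.

Use this list in the top call of Algorithm 4.1. Its $O(b)$ subcalls have $(n,k)=(3,2)$, so their witnesses have bounded size. The proofs of Lemma 4.1 and Theorem 4.1 now give an $\epsilon$-core set of size $O(b)$. □

## 7 Concluding Remarks

We have determined the fixed pairs $(n,k)$ for which covering by $k$ axis-aligned ellipsoids of minimum volume admits core sets of size independent of the number of points. The same pairs are exactly those that admit linear-time approximation by algebraic computation trees. There is no intermediate case: either both properties hold for every $\epsilon>0$, or both fail for every constant factor.

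Two quantitative questions remain open. For $k>n\ge4$, our bounds on the worst-case core set size for $b$-bit inputs are $\Omega(b^{n-1})$ and $O(b^{k-1})$, and the exponent is also undetermined for $k>n=3$. In the plane, we do not know whether the exponential dependence on $k$ in Theorem 4.1 is necessary.
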